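# Monotone DAG Faithfulness: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering and Meek (2003) proved that the *monotone DAG faithfulness (MDF)* assumption of Cheng, Greiner, Kelly, Bell and Liu (2002) cannot hold for a distribution that is Markov and faithful to a DAG with a chain. Their theorem does not apply to the remaining structures, and they ask whether another definition of an active path could repair the assumption. We determine the content of MDF exactly. For every DAG, and with no Markov or faithfulness hypothesis, a distribution satisfies MDF if and only if conditioning never changes the mutual information between two variables. We then prove that, on any fixed finite state spaces, MDF is compatible with faithfulness if and only if the DAG is a disjoint union of complete graphs. Both results hold for a broad class of definitions of an active path. We also classify the Gaussian distributions that satisfy MDF, and we give two lower bounds, each with the optimal constant, on the amount by which MDF is violated.

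## 1 Introduction

In a faithful Bayesian network, the active paths between two variables determine whether those variables are dependent. It is tempting to use them to determine how strong the dependence is as well. Cheng, Greiner, Kelly, Bell and Liu (2002) formalize this idea as *monotone DAG faithfulness* (MDF): a change of conditioning set that keeps every active path active should not lower the mutual information. Under MDF and faithfulness, they give a structure-learning algorithm that makes $O(n^4)$ information queries for $n$ variables.

The strongest result that we know about the limits of this assumption is due to Chickering and Meek (2003; journal version 2006), hereafter CM. A DAG *has a chain* if two non-adjacent variables are joined by a two-edge path whose middle variable is not a collider. CM prove that no distribution that is Markov and faithful to such a DAG satisfies MDF. This leaves three questions. Which of the chain-free structures are really compatible with MDF? What does MDF say when faithfulness is dropped, or when MDF itself holds only approximately? And, as CM ask, would a different definition of an active path give a more realistic assumption?

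In this paper, we show that MDF does not depend on the DAG at all. It holds exactly when the information between every two variables is the same for all conditioning sets. As a result, v-structures are excluded along with chains, and only disjoint unions of complete graphs remain. No further structure can be excluded, because each of these graphs has a faithful MDF distribution, even when all the variables are binary. Our argument uses only two elementary properties of active paths, so it answers the question of CM negatively for every definition that has those properties.

We proceed as follows. Section 2 fixes the notation and the class of definitions that we treat. Section 3 characterizes the distributions that satisfy MDF. Section 4 characterizes the structures for which MDF and faithfulness are compatible, and bounds the size of the violations. Section 5 discusses the consequences. The longer proofs are collected in the appendix.

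## 2 Background

This section reviews the notions that we need, mostly in the notation of CM. Throughout, $\mathcal G$ is a DAG over a set $\mathbf V$ of $n\ge2$ variables. Except where we discuss Gaussian distributions, each variable has a finite number of states, and at least two. Bold letters denote sets of variables, and we abbreviate $\mathbf Z\cup\{T\}$ to $\mathbf Z\cup T$.

### 2.1 Active Paths and Faithfulness

We count each variable among its own ancestors and descendants, and we write $An(\mathbf Z)$ for the set of ancestors of members of $\mathbf Z$. A set $\mathbf Z$ is *ancestral* if $An(\mathbf Z)=\mathbf Z$. A *component* of $\mathcal G$ is a connected component of the underlying undirected graph. It is *complete* if every two of its variables are adjacent.

A *path* is a sequence of variables in which consecutive variables are adjacent. It is *simple* if no variable is repeated. An interior position of a path is a *collider* if both path edges at that position point into it. All other positions, including the endpoints, are *non-colliders*.

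**Definition 1 (Active Path)** *A path is a* compound active path *given $\mathbf Z$ if the variable at every non-collider is outside $\mathbf Z$ and the variable at every collider is in $An(\mathbf Z)$. It is a* simple active path *if it is also simple.*

We call these the two *standard* definitions. Cheng et al. use the compound one, and CM treat both. Two sets are *d-separated* given $\mathbf Z$ if no active path given $\mathbf Z$ joins them, and the two standard definitions agree on this relation. Non-adjacent variables are always d-separated by the union of their parents (Verma and Pearl, 1991).

A distribution $p$ belongs to $\mathbf{Markov}(\mathcal G)$ if every d-separation in $\mathcal G$ is a conditional independence in $p$. It is *faithful* to $\mathcal G$ if the converse holds, and it belongs to $\mathbf{Perfect}(\mathcal G)$ if it is both Markov and faithful. In this paper these terms always refer to standard d-separation.

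### 2.2 Information and Monotone DAG Faithfulness

Let $H_p$ denote entropy, measured in bits. For disjoint sets, the conditional mutual information is

$$Inf_p(\mathbf X;\mathbf Y|\mathbf Z)=H_p(\mathbf X\cup\mathbf Z)+H_p(\mathbf Y\cup\mathbf Z)-H_p(\mathbf Z)-H_p(\mathbf X\cup\mathbf Y\cup\mathbf Z).\tag{1}$$

We use two textbook facts (Cover and Thomas, 1991). The second is the chain rule.

**Fact 1** *$Inf_p(\mathbf X;\mathbf Y|\mathbf Z)\ge0$, with equality exactly when $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$.*

**Fact 2** $Inf_p(Y;\{X_1,\dots,X_k\})=\sum_{i=1}^k Inf_p(Y;X_i|\{X_1,\dots,X_{i-1}\})$.

The effect of conditioning on one more variable is the *interaction information* of McGill (1954):

$$J_p(X,Y,T|\mathbf W)=Inf_p(X;Y|\mathbf W\cup T)-Inf_p(X;Y|\mathbf W).$$

Expanding this difference with Equation 1 gives its well-known symmetry. CM use a special case of the same identity in their Lemma 4.

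**Fact 3** *$J_p(X,Y,T|\mathbf W)$ is symmetric in $X$, $Y$ and $T$.*

Let $Active_{\mathcal G}(X;Y|\mathbf Z)$ be the set of active paths between $X$ and $Y$ given $\mathbf Z$. In such expressions, $X$ and $Y$ are always distinct and lie outside the conditioning set.[^1]

[^1]: Allowing an endpoint into the conditioning set would add only the requirement that d-separated pairs be independent, which every Markov distribution meets.

**Definition 2 (Monotone DAG Faithfulness)** *The* violation *of $p$ with respect to $\mathcal G$ is*

$$\Delta(p,\mathcal G)=\max\big\{Inf_p(X;Y|\mathbf Z)-Inf_p(X;Y|\mathbf Z')\;:\;Active_{\mathcal G}(X;Y|\mathbf Z)\subseteq Active_{\mathcal G}(X;Y|\mathbf Z')\big\}.$$

*We write $p\in\mathbf{MDF}(\mathcal G)$ if $\Delta(p,\mathcal G)=0$.*

Taking $\mathbf Z=\mathbf Z'$ shows that $\Delta(p,\mathcal G)\ge0$. Under the standard definitions, $\mathbf{MDF}(\mathcal G)$ is the class studied by CM. Their main result (Theorem 2 of the 2003 report) is that $\mathbf{MDF}(\mathcal G)\cap\mathbf{Perfect}(\mathcal G)$ is empty whenever $\mathcal G$ has a chain.

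### 2.3 Other Definitions of an Active Path

Definition 2 makes sense for any choice of the sets $Active_{\mathcal G}(X;Y|\mathbf Z)$. Most of our results need only two properties of these sets.

**Definition 3 (Regular Definition)** *A definition of an active path is* regular *if it satisfies both of the following:*

- **(R1)** *If $T\notin An(\mathbf Z\cup\{X,Y\})$, then $Active_{\mathcal G}(X;Y|\mathbf Z)\subseteq Active_{\mathcal G}(X;Y|\mathbf Z\cup T)$.*
- **(R2)** *If $\mathbf Z$ is ancestral and $\mathbf Z'\subseteq\mathbf Z$, then $Active_{\mathcal G}(X;Y|\mathbf Z)\subseteq Active_{\mathcal G}(X;Y|\mathbf Z')$.*

Informally, a variable that is an ancestor of nothing in the query cannot block a path, and an ancestral set cannot open one. The next proposition, proved in the appendix, shows that regularity survives any restriction on which paths count and on which descendants can open a collider.

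**Proposition 1** *Fix any family $\mathcal P$ of paths in $\mathcal G$. For each $\pi\in\mathcal P$ and each collider position $i$ of $\pi$, fix any set $\mathbf D(\pi,i)$ of descendants of the variable at that position. Call $\pi$ active given $\mathbf Z$ if $\pi\in\mathcal P$, no non-collider of $\pi$ is in $\mathbf Z$, and $\mathbf Z$ meets every $\mathbf D(\pi,i)$. This definition is regular.*

Both standard definitions have this form. So does the other definition in common use, which allows repeated variables but requires each collider itself to be in $\mathbf Z$. That definition underlies the Bayes-ball algorithm (Shachter, 1998; see also Zhao, 2024). The variants that forbid repeated edges or repeated endpoints are covered as well.

## 3 Monotone DAG Faithfulness Does Not Depend on the DAG

Here we identify the distributions that satisfy MDF. Section 3.1 shows that MDF already fails on the smallest v-structure, which has no chain. Section 3.2 gives the general result.

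### 3.1 A Simple Example

Let $\mathcal G$ be $X\to T\leftarrow Y$, and use either standard definition. Whether or not we condition on $Y$, the only active path between $X$ and $T$ is the edge that joins them. MDF therefore requires $Inf_p(X;T|Y)=Inf_p(X;T)$. By Fact 3, this is the same as

$$Inf_p(X;Y|T)=Inf_p(X;Y).$$

For a Markov distribution the right side is zero, and for a faithful distribution the left side is positive. Hence no distribution in $\mathbf{Perfect}(\mathcal G)$ satisfies MDF.

The example shows the general difficulty. MDF constrains each pair of variables separately, but Fact 3 transfers each constraint to other pairs.

### 3.2 MDF Is Equivalent to Flatness

**Definition 4 (Flat Distribution)** *A distribution $p$ is* flat *if $Inf_p(X;Y|\mathbf Z)=Inf_p(X;Y)$ for all $X$, $Y$ and $\mathbf Z$.*

The following theorem is proved in the appendix. It does not assume that $p$ is Markov or faithful.

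**Theorem 1** *For any DAG $\mathcal G$, any regular definition of an active path and any distribution $p$, the following are equivalent:*

- *(a) $p\in\mathbf{MDF}(\mathcal G)$.*
- *(b) $p$ is flat.*
- *(c) For every $\mathbf S\subseteq\mathbf V$,*

$$H_p(\mathbf S)=\sum_{X\in\mathbf S}H_p(X)-\sum_{\{X,Y\}\subseteq\mathbf S}Inf_p(X;Y).\tag{2}$$

The last sum is over unordered pairs of distinct variables. Substituting Equation 2 into Equation 1 shows that, for a flat distribution,

$$Inf_p(\mathbf X;\mathbf Y|\mathbf Z)=\sum_{X\in\mathbf X}\sum_{Y\in\mathbf Y}Inf_p(X;Y).\tag{3}$$

CM show that, under MDF and faithfulness, d-separated variables are marginally independent. We can now remove faithfulness and strengthen the conclusion.

**Corollary 1** *Under any regular definition, $p\in\mathbf{MDF}(\mathcal G)\cap\mathbf{Markov}(\mathcal G)$ if and only if $p$ is flat and every two non-adjacent variables are independent given every conditioning set. In particular, this class does not depend on the directions of the edges.*

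**Proof:** Let $p$ be in the intersection. It is flat by Theorem 1. Two non-adjacent variables are d-separated by some set, so their information is zero given that set, and hence given every set. Conversely, a flat distribution satisfies MDF. No edge joins two d-separated sets, so Equation 3 gives the Markov property. ■

Almost all parameter values of a Bayesian network give a faithful distribution (Meek, 1995). The opposite holds for MDF, even on complete graphs.

**Corollary 2** *Use any regular definition. If no variable in $\mathcal G$ has two neighbors, then $\mathbf{Markov}(\mathcal G)\subseteq\mathbf{MDF}(\mathcal G)$. Otherwise, the conditional probability tables for $\mathcal G$ that give a distribution in $\mathbf{MDF}(\mathcal G)$ form a set of Lebesgue measure zero.*

**Proof:** In the first case, a Markov distribution is a product over blocks of at most two variables, so Equation 2 holds.

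In the second case, let $X$ and $Y$ be neighbors of $T$. The function $J_p(X,Y,T|\emptyset)$ is continuous on the parameter space, which is a product of simplices, and is real analytic on its interior. To see that it is not identically zero, make all other variables constant. If $X\to T\leftarrow Y$, let $T$ be the exclusive-or of independent fair bits $X$ and $Y$, which gives $J_p=1$. Otherwise, let $X=T=Y$ be a single fair bit, which gives $J_p=-1$. By continuity, $J_p$ is non-zero somewhere in the interior, so its zero set has measure zero. By Theorem 1, this zero set contains all parameters that satisfy MDF. ■

## 4 When MDF and Faithfulness Are Compatible

Theorem 1 reduces the question of compatibility to a question about flat distributions. In Section 4.1 we construct flat distributions in which all pairs are dependent. In Section 4.2 we use them to prove our main result, and in Section 4.3 we turn to approximate versions of MDF.

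### 4.1 Examples of Flat Distributions

With large state spaces, examples are easy to find. Assign an independent fair bit to each pair of variables, and let each variable be the list of the $n-1$ bits assigned to it. Then $Inf_p(X;Y|\mathbf Z)=1$ for all $X$, $Y$ and $\mathbf Z$.

With fixed state spaces, existence is less obvious. A distribution on $m$ binary variables has $2^m-1$ parameters, and Equation 2 imposes $2^m-1-m-\binom m2$ nonlinear equations on them. In the appendix we solve these equations one variable at a time.

**Lemma 1** *For every $m\ge1$, there is a strictly positive flat distribution on $m$ binary variables in which every two variables are dependent.*

The proof of Theorem 1 uses only identities that follow from Equation 1. It therefore applies to nonsingular Gaussian distributions, with $H_p$ denoting differential entropy. In that family we can list all the solutions. The proof is in the appendix.

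**Theorem 2** *Use any DAG $\mathcal G$ and any regular definition. A nonsingular Gaussian distribution is in $\mathbf{MDF}(\mathcal G)$ if and only if its variables split into mutually independent blocks such that, within each block, the correlations are*

$$r_{ij}=\frac{\sigma_i\sigma_j}{\cosh(t_i-t_j)}$$

*for some signs $\sigma_i\in\{-1,1\}$ and distinct real numbers $t_i$. Every such choice defines a positive definite matrix.*

### 4.2 The Compatible Structures

Our main result replaces the necessary condition of CM with a strictly stronger condition that is also sufficient.

**Theorem 3** *Fix any finite state spaces, each with at least two states, and any regular definition of an active path. For a DAG $\mathcal G$, the following are equivalent:*

- *(a) $\mathbf{MDF}(\mathcal G)\cap\mathbf{Perfect}(\mathcal G)$ is not empty.*
- *(b) $\mathcal G$ has neither a chain nor a v-structure; that is, every component of $\mathcal G$ is complete.*
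- *(c) $\mathbf{MDF}(\mathcal G)\cap\mathbf{Perfect}(\mathcal G)$ contains a strictly positive distribution.*

*Statements (a) and (b) are also equivalent for nonsingular Gaussian distributions.*

**Proof:** Clearly (c) implies (a). Suppose that $p$ is in the intersection and that some component is not complete. Then there are non-adjacent variables $X$ and $Y$ with a common neighbor $T$. By Corollary 1, $X$ and $Y$ are independent both marginally and given $T$. But the path $(X,T,Y)$ shows that they are not d-separated given one of these two sets, which contradicts faithfulness. Thus (a) implies (b).

Now assume (b), and suppose first that the variables are binary. Give each component the distribution from Lemma 1, and let $p$ be the product of these distributions. Equation 2 holds for each factor and hence for $p$, so $p\in\mathbf{MDF}(\mathcal G)$. By Equation 3, $Inf_p(\mathbf X;\mathbf Y|\mathbf Z)=0$ exactly when no component meets both $\mathbf X$ and $\mathbf Y$. Because the components are complete, this is exactly when $\mathbf X$ and $\mathbf Y$ are d-separated given $\mathbf Z$. Hence $p\in\mathbf{Perfect}(\mathcal G)$.

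For general state spaces, split the states of each variable into two non-empty groups. Let the corresponding binary variable select the group, and choose a state uniformly within that group, independently for different variables. This adds to $H_p(\mathbf S)$ one term for each member of $\mathbf S$, and that term does not depend on $\mathbf S$. By Equation 1 no information changes, and the distribution remains strictly positive. Thus (b) implies (c).

For Gaussian distributions, the same arguments apply with Theorem 2 in place of Lemma 1. ■

### 4.3 The Size of the Violations

A learning algorithm that works from data cannot see very small violations of MDF, so one might hope that the assumption is at least approximately true. Indeed, Cheng et al. conjecture that it fails only for distributions that are nearly unfaithful. CM give a numerical counterexample. We show that, on every structure excluded by Theorem 3, a distribution can come close to MDF only by coming close to unfaithfulness.

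Define the *faithfulness margin* $\lambda(p,\mathcal G)$ to be the minimum of $Inf_p(X;Y|\mathbf Z)$ over all $X$ and $Y$ that are not d-separated given $\mathbf Z$. This is the information analogue of the strong-faithfulness parameter (see, for example, Uhler, Raskutti, Bühlmann and Yu, 2013). A Markov distribution is faithful exactly when its margin is positive. The next two theorems are proved in the appendix.

**Theorem 4** *Use any regular definition. If some component of $\mathcal G$ is not complete, then every $p\in\mathbf{Markov}(\mathcal G)$ satisfies*

$$\Delta(p,\mathcal G)\ge\lambda(p,\mathcal G).$$

*There are $\mathcal G$ and $p\in\mathbf{Perfect}(\mathcal G)$ for which equality holds.*

Theorem 1 is also stable: a distribution that nearly satisfies MDF is nearly flat.

**Theorem 5** *Use either standard definition. For every DAG $\mathcal G$ on $n$ variables, every distribution $p$, and all $X$, $Y$ and $\mathbf Z$,*

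$$\big|Inf_p(X;Y|\mathbf Z)-Inf_p(X;Y)\big|\le(n-2)\,\Delta(p,\mathcal G).$$

*For every $n\ge3$, there are $\mathcal G$ and $p$ with $\Delta(p,\mathcal G)>0$ for which equality is attained.*

## 5 Discussion

We have shown that MDF is equivalent to flatness, and that it is compatible with faithfulness precisely on disjoint unions of complete graphs. For learning, this means that MDF removes the signal it was meant to supply. The algorithm of Cheng et al. looks for a separating set by comparing the information under different conditioning sets, and under MDF every such comparison is a tie. By Corollary 1, weakening faithfulness does not help to direct the edges: a Markov distribution that satisfies MDF is Markov with respect to every DAG with the same adjacencies.

Our answer to the question of CM covers regular definitions, and we make no claim about the others. A useful monotonicity assumption must give up (R1) or (R2), or must compare conditioning sets by something other than inclusion of active paths. Chaudhuri and Richardson (2003) take the second approach for singly connected Gaussian networks, ordering conditioning sets by their position relative to the connecting path (see also Chaudhuri, 2014). We do not know whether an ordering of that kind can support efficient learning of general structures.

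## References

[Chaudhuri, 2014] Chaudhuri, S. (2014). Qualitative inequalities for squared partial correlations of a Gaussian random vector. *Annals of the Institute of Statistical Mathematics*, 66:345–367.

[Chaudhuri and Richardson, 2003] Chaudhuri, S. and Richardson, T. (2003). Using the structure of d-connecting paths as a qualitative measure of the strength of dependence. In *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*, pages 116–123.

[Cheng et al., 2002] Cheng, J., Greiner, R., Kelly, J., Bell, D., and Liu, W. (2002). Learning Bayesian networks from data: An information-theory based approach. *Artificial Intelligence*, 137:43–90.

[Chickering and Meek, 2003] Chickering, D. M. and Meek, C. (2003). Monotone DAG faithfulness: A bad assumption. Technical Report MSR-TR-2003-16, Microsoft Research.

[Chickering and Meek, 2006] Chickering, D. M. and Meek, C. (2006). On the incompatibility of faithfulness and monotone DAG faithfulness. *Artificial Intelligence*, 170:653–666.

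[Cover and Thomas, 1991] Cover, T. M. and Thomas, J. A. (1991). *Elements of Information Theory*. Wiley, New York.

[McGill, 1954] McGill, W. J. (1954). Multivariate information transmission. *Psychometrika*, 19:97–116.

[Meek, 1995] Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 411–418.

[Menger, 1928] Menger, K. (1928). Untersuchungen über allgemeine Metrik. *Mathematische Annalen*, 100:75–163.

[Shachter, 1998] Shachter, R. D. (1998). Bayes-ball: The rational pastime. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7412.

[Uhler et al., 2013] Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463.

[Verma and Pearl, 1991] Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pages 220–227.

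[Zhao, 2024] Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.

## Appendix: Proofs

We first establish the facts that we need about paths. We then prove Theorem 1, Lemma 1, and Theorems 2, 4 and 5, in that order. We drop the subscripts $p$ and $\mathcal G$ when they are clear, and we write $\delta=\Delta(p,\mathcal G)$.

We start with a standard observation.

**Fact 4** *Every variable on a compound active path between $X$ and $Y$ given $\mathbf Z$ lies in $An(\mathbf Z\cup\{X,Y\})$.*

This is immediate for endpoints and colliders. At any other position, some path edge points away. Following the path in that direction for as long as the edges point forward leads to a collider or an endpoint.

**Proof of Proposition 1:** Let $\pi$ be active between $X$ and $Y$ given $\mathbf Z$ in the stated sense. Then $\pi$ is also a compound active path. If $T\notin An(\mathbf Z\cup\{X,Y\})$, then $T$ is not on $\pi$ by Fact 4. So $\pi$ remains active given $\mathbf Z\cup T$, which proves (R1).

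Now let $\mathbf Z$ be ancestral, and suppose that $\pi$ has a collider. The variable there is in $An(\mathbf Z)=\mathbf Z$. The preceding position is a non-collider and holds a parent of that variable, which is also in $\mathbf Z$. This is impossible. Hence $\pi$ has no collider, and it is active given every subset of $\mathbf Z$. This proves (R2). ■

The next two lemmas contain the information inequalities behind Theorem 1. We keep track of the error $\delta$ for later use.

**Lemma 2** *Use any regular definition. Let $X,Y,T$ be distinct variables outside $\mathbf W$, at least one of which is not in $An(\mathbf W)$. Then $J(X,Y,T|\mathbf W)\ge-\delta$.*

**Proof:** Among those of the three variables that are not in $An(\mathbf W)$, take the last in a topological order. By Fact 3 we may assume that it is $T$. Then $T$ is not an ancestor of $X$. Indeed, if $X\in An(\mathbf W)$, this would put $T$ in $An(\mathbf W)$, and otherwise $X$ precedes $T$. Likewise $T$ is not an ancestor of $Y$. So (R1) applies and gives $Inf(X;Y|\mathbf W)\le Inf(X;Y|\mathbf W\cup T)+\delta$. ■

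**Lemma 3** *Use any regular definition. Let $\mathbf N$ be an ancestral set that contains neither $X$ nor $Y$, and let $\mathbf W\subseteq\mathbf N$. Then*

$$-|\mathbf W|\,\delta\;\le\;Inf(X;Y|\mathbf W)-Inf(X;Y)\;\le\;\big(|\mathbf N\setminus\mathbf W|+1\big)\,\delta.$$

**Proof:** Grow the conditioning set one variable at a time, first from $\emptyset$ to $\mathbf W$ and then from $\mathbf W$ to $\mathbf N$. The ancestors of each intermediate set lie in $\mathbf N$, so they do not include $X$. By Lemma 2, each step lowers the information between $X$ and $Y$ by at most $\delta$.

The first stage gives the lower bound. The second gives $Inf(X;Y|\mathbf W)\le Inf(X;Y|\mathbf N)+|\mathbf N\setminus\mathbf W|\delta$. Finally, $Inf(X;Y|\mathbf N)\le Inf(X;Y)+\delta$ by (R2). ■

**Proof of Theorem 1:** Statement (b) implies (a) by Definition 2. Statement (c) implies Equation 3, of which (b) is a special case. It remains to show that (a) implies (c).

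Let $\delta=0$. Let $X_1,\dots,X_n$ be a topological order, so that each set $\mathbf P_j=\{X_1,\dots,X_{j-1}\}$ is ancestral. By Lemma 3,

$$Inf(X_k;X_j|\mathbf W)=Inf(X_k;X_j)\qquad\text{whenever }j<k\text{ and }\mathbf W\subseteq\mathbf P_j.$$

For any $\mathbf S$, telescoping and then applying Fact 2 gives

$$
\begin{aligned}
H(\mathbf S)&=\sum_{X_k\in\mathbf S}\big[H(X_k)-Inf(X_k;\mathbf S\cap\mathbf P_k)\big]\\
&=\sum_{X_k\in\mathbf S}H(X_k)-\sum_{X_j,X_k\in\mathbf S,\;j<k}Inf(X_k;X_j|\mathbf S\cap\mathbf P_j).
\end{aligned}
$$

Each term in the last sum equals $Inf(X_k;X_j)$, which yields Equation 2. ■

We next construct the binary distributions. Each new variable will depend weakly on the earlier ones, through a function that we carry along in the induction.

**Proof of Lemma 1:** In this proof, variables take values in $\{-1,1\}$ and information is measured with natural logarithms.

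Let $p$ be a strictly positive distribution of $\mathbf X=(X_1,\dots,X_m)$. Let $L$ be the space of real functions of $\mathbf X$ with mean zero under $p$. It has dimension $2^m-1$. For $I\subseteq\{1,\dots,m\}$ and $g\in L$, put $g_I=E_p[g|\mathbf X_I]$, and define

$$\Phi:L\to\mathbb R^{2^m-1},\qquad \Phi(g)=\big(\mathrm{Var}(g_I)\big)_{I\ne\emptyset}.$$

A function of $\mathbf X_I$ has a unique expression as a multilinear polynomial. Its *top coefficient* is the coefficient of $\prod_{i\in I}x_i$. We call $h\in L$ a *seed* for $p$ if it has two properties:

- (S1) There are $w_1,\dots,w_m>0$ such that $\mathrm{Var}(h_I)=w(I)$ for all $I\neq\emptyset$, where $w(I)=\sum_{i\in I}w_i$.
- (S2) The top coefficient of $h_I$ is non-zero for all $I\ne\emptyset$.

By (S2), the functions $h_I$ with $I\ne\emptyset$ are linearly independent: in a non-trivial combination, the top monomial of an inclusion-maximal $I$ that occurs cannot cancel. They therefore form a basis of $L$. The derivative $D\Phi(h)$ maps $g$ to $(2E[h_Ig_I])_I=(2E[h_Ig])_I$. Hence $D\Phi(h)$ is invertible at every seed.

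We prove by induction on $m$ that there is a distribution as in the lemma that also has a seed. For $m=1$, take the uniform distribution and $h=x_1$. Now let $p$ and $h$ be given for $m$ variables.

*Step 1: adding a variable.* For $g\in L$ near $h$ and small $\varepsilon$, define a new variable $S$ by

$$\Pr(S=s\,|\,\mathbf X=\mathbf x)=\tfrac12\big(1+s\,\varepsilon g(\mathbf x)\big).$$

Then $S$ is uniform and $E[S|\mathbf X_I]=\varepsilon g_I$. Consequently $Inf(S;\mathbf X_I)=E_p[\psi(\varepsilon g_I)]$, where

$$\psi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.$$

The map $F(\varepsilon,g)=\big(2\varepsilon^{-2}E_p[\psi(\varepsilon g_I)]\big)_{I\ne\emptyset}$ thus extends analytically to $\varepsilon=0$, with $F(0,g)=\Phi(g)$. By the implicit function theorem, there is an analytic curve $g^\varepsilon$ in $L$ with $g^0=h$ and $F(\varepsilon,g^\varepsilon)=(w(I))_I$.

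Let $q_\varepsilon$ be the distribution of $(\mathbf X,S)$ obtained from $g^\varepsilon$. It is analytic in $\varepsilon$ and strictly positive for small $\varepsilon$. Under $q_0$, the variable $S$ is independent of $\mathbf X$. For small $\varepsilon\ne0$,

$$Inf(S;\mathbf X_I)=\tfrac12\varepsilon^2w(I)=\sum_{i\in I}Inf(S;X_i),$$

and every term of the sum is positive. Because $H(\mathbf X_I\cup S)=H(\mathbf X_I)+H(S)-Inf(S;\mathbf X_I)$, Equation 2 extends from $p$ to $q_\varepsilon$. So $q_\varepsilon$ is flat, and all pairs are dependent.

*Step 2: finding a new seed.* All moments are now taken under $q_\varepsilon$. For $a,b\in L$, put

$$u=S\,a(\mathbf X)+b(\mathbf X),\qquad f=S+\varepsilon u.$$

We have $E[f|\mathbf X]=\varepsilon(g^\varepsilon+\varepsilon g^\varepsilon a+b)$. For every $I$, including $I=\emptyset$, we also have $E[f|\mathbf X_I,S]=S+\varepsilon E[u|\mathbf X_I,S]$, whose variance is

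$$1+2\varepsilon\,\mathrm{Cov}(S,u)+\varepsilon^2\,\mathrm{Var}\big(E[u|\mathbf X_I,S]\big).$$

It follows that, for $I\ne\emptyset$,

$$\mathrm{Var}\big(E[f|\mathbf X_I]\big)=\varepsilon^2A_I,\qquad \mathrm{Var}\big(E[f|\mathbf X_I,S]\big)=\mathrm{Var}\big(E[f|S]\big)+\varepsilon^2B_I,\tag{4}$$

where

$$A_I=\mathrm{Var}\big(E[g^\varepsilon+\varepsilon g^\varepsilon a+b\,|\,\mathbf X_I]\big),\qquad B_I=\mathrm{Var}\big(E[u|\mathbf X_I,S]\big)-\mathrm{Var}\big(E[u|S]\big).$$

The vectors $A$ and $B$ are analytic in $(\varepsilon,a,b)$ for small $\varepsilon$. At $\varepsilon=0$ we have $E[u|\mathbf X_I,S]=Sa_I+b_I$ and $E[u|S]=0$, so that

$$(A,B)=\big(\Phi(h+b),\;\Phi(a)+\Phi(b)\big).$$

At $(\varepsilon,a,b)=(0,h,0)$, both vectors equal $(w(I))_I$. Because $D\Phi(0)=0$, the derivative with respect to $(a,b)$ at this point is

$$(\alpha,\beta)\mapsto\big(D\Phi(h)\beta,\;D\Phi(h)\alpha\big),$$

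which is invertible. The implicit function theorem therefore gives $a^\varepsilon$ and $b^\varepsilon$, tending to $h$ and $0$ as $\varepsilon\to0$, for which $A_I=B_I=w(I)$ for all $I\ne\emptyset$.

With this choice, we claim that $f-E[f]$ is a seed for $q_\varepsilon$ when $\varepsilon\ne0$ is small. As $\varepsilon\to0$, we have $E[f|S]\to S$ and, for $I\ne\emptyset$,

$$\varepsilon^{-1}E[f|\mathbf X_I]\to h_I,\qquad \varepsilon^{-1}\big(E[f|\mathbf X_I,S]-S\big)\to S\,h_I.$$

These three limits, together with (S2) for $h$, show that all the required top coefficients are non-zero. By Equation 4, (S1) holds with weight $\varepsilon^2w_i$ for $X_i$ and weight $\mathrm{Var}(E[f|S])$ for $S$. The last weight tends to 1, so it is positive. This completes the induction. ■

The proof of Theorem 2 turns correlations into distances for which every triangle is degenerate. The exceptional four-point configuration that arises is the pseudo-linear quadruple of Menger (1928). We include the short argument that isolates it.

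**Proof of Theorem 2:** Let $R=(r_{ij})$ be the correlation matrix. For a Gaussian distribution, $H(\mathbf S)-\sum_{X\in\mathbf S}H(X)=\frac12\log\det R_{\mathbf S}$ and $Inf(X_i;X_j)=-\frac12\log(1-r_{ij}^2)$. By Theorem 1, MDF is therefore equivalent to

$$\det R_{\mathbf S}=\prod_{\{X_i,X_j\}\subseteq\mathbf S}(1-r_{ij}^2)\qquad\text{for all }\mathbf S.\tag{5}$$

Suppose that $R$ has the stated form. Both sides of Equation 5 factor over the blocks and are unaffected by the signs, so we may consider one block with all signs positive. With $x_i=e^{2t_i}$ we have $r_{ij}=2\sqrt{x_ix_j}/(x_i+x_j)$. Cauchy's determinant formula states that

$$\det\Big[\frac1{x_i+x_j}\Big]=\frac{\prod_{i<j}(x_i-x_j)^2}{\prod_{i,j}(x_i+x_j)}.$$

Applied to the indices in $\mathbf S$, it gives $\det R_{\mathbf S}=\prod_{i<j}(x_i-x_j)^2/(x_i+x_j)^2$, which is Equation 5. All these minors are positive, so $R$ is positive definite.

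Conversely, suppose that Equation 5 holds. For three variables with correlations $a,b,c$, it reads

$$2abc=a^2b^2+b^2c^2+a^2c^2-a^2b^2c^2.\tag{6}$$

If $ab\ne0$, the right side is positive because $|c|<1$, and so $abc>0$. Non-zero correlation is therefore an equivalence relation, and its classes are mutually independent blocks.

Consider a block with at least two variables. Change signs so that all correlations with one fixed variable are positive. Because $abc>0$ in every triple, all correlations in the block are then positive. Write $r_{ij}=1/\cosh d_{ij}$, where $d_{ii}=0$ and $d_{ij}>0$ for $i\ne j$. If $\alpha,\beta,\gamma$ are the distances in a triple, then dividing Equation 6 by $a^2b^2c^2$ and rearranging gives

$$(\cosh\gamma-\cosh\alpha\cosh\beta)^2=\sinh^2\alpha\,\sinh^2\beta.$$

Hence $\gamma=\alpha+\beta$ or $\gamma=|\alpha-\beta|$. In particular, the largest distance in any triple is the sum of the other two.

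Number the variables so that $D=d_{12}$ is the largest distance in the block, and put $t_i=d_{1i}$. Then $d_{2i}=D-t_i$ for all $i$. It remains to show that $d_{ij}=|t_i-t_j|$ for distinct $i,j\notin\{1,2\}$. If this fails, the triples $\{1,i,j\}$ and $\{2,i,j\}$ give

$$d_{ij}=t_i+t_j=2D-t_i-t_j,$$

so that $d_{ij}=t_i+t_j=D$. These four variables then have correlations $r_{12}=r_{ij}=a$, $r_{1i}=r_{2j}=b$ and $r_{1j}=r_{2i}=c$, where $a,b,c>0$ satisfy Equation 6. Their correlation matrix has eigenvalues

$$1+a+b+c,\qquad 1+a-b-c,\qquad 1-a+b-c,\qquad 1-a-b+c.$$

Put $s=a^2+b^2+c^2$ and $K=1-s+2abc=(1-a^2)(1-b^2)(1-c^2)>0$. By Equation 6, the product of the eigenvalues is

$$(1-s)^2-4(a^2b^2+b^2c^2+a^2c^2)+8abc=(1-s)^2-4a^2b^2c^2=K(K-4abc).$$

Equation 5 requires this product to be $K^2$, which contradicts $abc>0$. ■

**Proof of Theorem 4:** Let $\mathbf A$ be a minimal ancestral set whose induced subgraph has a component that is not complete. A component of an ancestral set is itself ancestral, so $\mathbf A$ is connected. Let $T\in\mathbf A$ have no child in $\mathbf A$, and put $\mathbf N=\mathbf A\setminus T$. Then $\mathbf N$ is ancestral, and by minimality each of its components is complete. We consider two cases.

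(a) Suppose that $\mathbf N$ has one component. Because $\mathbf A$ is connected but not complete, $\mathbf N$ contains a parent $Y$ of $T$ and a variable $X$ that is not adjacent to $T$. Put $\mathbf W=\mathbf N\setminus\{X,Y\}$. The set $\mathbf W\cup Y$ contains the parents of $T$, and no member of $\mathbf N$ is a descendant of $T$. The Markov property thus gives $Inf(X;T|\mathbf W\cup Y)=0$. Because $T\notin An(\mathbf W)$, Lemma 2 yields

$$Inf(X;T|\mathbf W)=-J(X,T,Y|\mathbf W)\le\delta.$$

The path $(X,Y,T)$ has no collider and avoids $\mathbf W$, so the left side is at least $\lambda(p,\mathcal G)$.

(b) Suppose that $\mathbf N$ has at least two components. Each contains a parent of $T$, so $T$ has two non-adjacent parents. Minimality then gives $\mathbf A=An(T)$. Choose $X$ and $Y$ in different components of $\mathbf N$, each with no child in $\mathbf N$. Both are ancestors of $T$, and hence both are parents of $T$.

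Put $\mathbf W=\mathbf N\setminus\{X,Y\}$. By Fact 4, a compound active path between $X$ and $Y$ given $\mathbf W$ would lie within $\mathbf N$. There is no such path, so $Inf(X;Y|\mathbf W)=0$. The set $\mathbf W\cup Y=\mathbf N\setminus X$ is ancestral, so Fact 3 and (R2) give

$$Inf(X;Y|\mathbf W\cup T)=J(X,Y,T|\mathbf W)=Inf(X;T|\mathbf W\cup Y)-Inf(X;T|\mathbf W)\le\delta.$$

Because of the path $X\to T\leftarrow Y$, the left side is at least $\lambda(p,\mathcal G)$.

For equality, let $\mathcal G$ be $X\to T\leftarrow Y$. Take independent fair bits $a,b,c,d$, and set $X=(a,c)$, $Y=(b,d)$ and $T=(a\oplus b,c,d)$. The three marginal informations are $0,1,1$, and conditioning on the third variable raises each of them by 1. So $p\in\mathbf{Perfect}(\mathcal G)$, $\lambda(p,\mathcal G)=1$ and $\delta\le1$. ■

Theorem 5 uses one further property of the standard definitions.

**Proposition 2** *Use either standard definition. If $\mathbf Z\subseteq An(\mathbf Z')$ and no member of $\mathbf Z'\setminus\mathbf Z$ is in $An(\mathbf Z\cup\{X,Y\})$, then*

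$$Active(X;Y|\mathbf Z)\subseteq Active(X;Y|\mathbf Z').$$

*In particular, if $X,Y,T$ are distinct variables outside $\mathbf W$ and at least one of them is in $An(\mathbf W)$, then $J(X,Y,T|\mathbf W)\le\delta$.*

**Proof:** Let $\pi$ be active given $\mathbf Z$. Its colliders lie in $An(\mathbf Z)\subseteq An(\mathbf Z')$. Its non-colliders avoid $\mathbf Z$, and by Fact 4 they also avoid $\mathbf Z'\setminus\mathbf Z$. So $\pi$ is active given $\mathbf Z'$. For the second statement, Fact 3 lets us assume that $T\in An(\mathbf W)$. We then take $\mathbf Z=\mathbf W\cup T$ and $\mathbf Z'=\mathbf W$. ■

**Proof of Theorem 5:** We may assume that $\mathbf Z$ is not empty. Add the members of $\mathbf Z$ to the conditioning set in topological order. None is an ancestor of those added before it, so Lemma 2 gives

$$Inf(X;Y|\mathbf Z)-Inf(X;Y)\ge-|\mathbf Z|\,\delta\ge-(n-2)\,\delta.$$

We turn to the upper bound. If neither $X$ nor $Y$ is in $An(\mathbf Z)$, it follows from Lemma 3 with $\mathbf N=An(\mathbf Z)$, because $|\mathbf N\setminus\mathbf Z|+1\le|\mathbf N|\le n-2$.

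Otherwise, some $T\in\mathbf Z$ is a descendant of $X$ or of $Y$. Exchanging $X$ and $Y$ if necessary, we may assume that $X\in An(T)$ and $Y\notin An(X)$. Put

$$\mathbf N=An(X),\qquad\mathbf M=\mathbf N\setminus X,\qquad\mathbf W=\mathbf Z\cap\mathbf N,\qquad k=|\mathbf W|.$$

The sets $\mathbf N$ and $\mathbf M$ are ancestral, lie within $An(T)$, and contain neither $Y$ nor $T$. We claim that

$$Inf(X;Y|\mathbf W\cup T)-Inf(X;Y)\le|\mathbf N|\,\delta.\tag{7}$$

Given the claim, add the members of $\mathbf Z\setminus(\mathbf N\cup T)$ to $\mathbf W\cup T$ one at a time. Because $X\in An(T)$, Proposition 2 shows that each step raises the information by at most $\delta$. The sets $\mathbf N$ and $\mathbf Z\setminus(\mathbf N\cup T)$ are disjoint subsets of $\mathbf V\setminus\{Y,T\}$, so the total is at most $(n-2)\delta$.

We prove the claim in two cases.

(a) Suppose that $k=0$ or $T\notin An(Y)$. Write $\mathbf W=\{W_1,\dots,W_k\}$ and $\mathbf W_{<i}=\{W_1,\dots,W_{i-1}\}$. Expand $Inf(Y;\mathbf W\cup\{X,T\})$ by Fact 2, once in the order $X,W_1,\dots,W_k,T$ and once in the order $T,W_1,\dots,W_k,X$. Comparing the two expansions shows that the left side of (7) equals

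$$\big[Inf(Y;T|\mathbf W\cup X)-Inf(Y;T)\big]+\sum_{i=1}^k\big[Inf(Y;W_i|\mathbf W_{<i}\cup X)-Inf(Y;W_i|\mathbf W_{<i}\cup T)\big].$$

By Lemma 3, applied to $\mathbf W\cup X\subseteq\mathbf N$, the first bracket is at most $(|\mathbf N|-k)\delta$. If $k>0$, then $T\notin\mathbf N\cup An(Y)$, while $\mathbf W_{<i}\cup X\subseteq An(T)$. So Proposition 2 bounds each term of the sum by $\delta$, and (7) follows.

(b) Suppose that $k\ge1$ and $T\in An(Y)$. Then $Y\notin An(T)=An(\mathbf M\cup T)$. Adding the members of $\mathbf M\setminus\mathbf W$ one at a time and applying Lemma 2, we obtain

$$Inf(X;Y|\mathbf W\cup T)\le Inf(X;Y|\mathbf M\cup T)+(|\mathbf M|-k)\,\delta.$$

By Fact 3 and (R2),

$$Inf(X;Y|\mathbf M\cup T)-Inf(X;Y|\mathbf M)=Inf(Y;T|\mathbf N)-Inf(Y;T|\mathbf M)\le\delta.$$

By (R2) again, $Inf(X;Y|\mathbf M)\le Inf(X;Y)+\delta$. The left side of (7) is thus at most $(|\mathbf M|-k+2)\delta\le|\mathbf N|\delta$.

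It remains to show that equality can occur. Let $\mathcal G$ have variables $U_1,\dots,U_{n-2},X,Y$, with the edges $U_i\to X$ and $U_i\to Y$ for each $i$. Let the $U_i$ be independent fair bits, and let $X=Y=(U_1,\dots,U_{n-2})$. Then $Inf(X;Y|\mathbf Z)=n-2-|\mathbf Z|$.

The paths $X\leftarrow U_i\to Y$ show that $Active(X;Y|\mathbf Z)\subseteq Active(X;Y|\mathbf Z')$ forces $\mathbf Z'\subseteq\mathbf Z$, so this pair contributes no violation. Every other pair contains a bit, so its information always lies in $[0,1]$. Hence $\delta\le1$. Conditioning on all the $U_i$ changes the information between $X$ and $Y$ by $n-2$. The bound just proved then forces $\delta=1$, and it holds with equality. ■
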